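# A Sharp Snapshot Bound for Inferring Generic Cancer Progressions with Convergences

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cancer Progression Markov Chains model the accumulation of mutations in a tumor, and allow a genotype to arise from several predecessors. Rossi, Gigante, Vitacolonna and Piazza proved that one snapshot of genotype frequencies determines the jump probabilities when there are no such convergences, and gave a heuristic otherwise. We treat arbitrary convergences under the same idealization: frequencies are exact and every genotype appears in every snapshot. Suppose that the chain has height at least two and that each genotype has at most $d$ predecessors. We prove that, for almost all transition probabilities, any $d+1$ snapshots taken at distinct unknown times determine the whole chain and the times. For each $d\ge2$ this is optimal: there is a topology on which every choice of $d$ times fails for an open set of chains. Without genericity, $d+2$ snapshots are as informative as the infinite sequence of snapshots, for all but a vanishing fraction of the choices of times. We also describe all the jump chains compatible with a single snapshot taken at an unknown time no smaller than the height.

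**Index Terms**—Markov Processes, Cancer Progression, Convergent Evolution, Identifiability.

## 1 Introduction

A tumor is a population of related clones, and single-cell sequencing measures the frequencies of their genotypes. These measurements indicate that the same site can be affected more than once in the history of a tumor [3]. A genotype may therefore have several possible ancestries, and one would like to know how much each contributes.

Rossi, Gigante, Vitacolonna and Piazza [1], [2] introduced *Cancer Progression Markov Chains (CPMCs)* for this purpose. The states are genotypes and the process starts from the normal one. A *dataset* is the distribution of the chain at an unknown time. Their main result [1, Theorem 1 and Corollary 1] is that a dataset containing all the genotypes determines the *jump chain*, that is, the transition probabilities conditioned on a change of genotype. It requires that there be no *convergences*: no genotype may have two predecessors.

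This restriction excludes the situations that distinguish CPMCs from trees. For those, [1] offers a heuristic, together with an example of two chains that agree at all times. Even on trees, the result recovers neither the self-loop probabilities nor the time of the sample.

In this paper we show that the ambiguity in that example is exceptional, and we find the worst-case number of datasets needed to resolve convergences. If every genotype has at most $d\ge2$ predecessors, the transition probabilities are generic, and each dataset contains all the genotypes, this number is exactly $d+1$. It does not depend on the size of the chain. The datasets need not be consecutive or equally spaced, and neither their times nor the gaps between them need be known.

## Related work

The closest work is [1], whose journal version is [2]. We use its model, and our references to its statements follow the numbering of [1]. For a related accumulation model on the hypercube, Renz, Witt and Johnston [4] describe by polynomial equations the parameters compatible with one cross-sectional dataset. Our description for one dataset is a flow polytope. One of its two inclusions is essentially [1, Lemma 2 and Theorem 1]. The other adjusts holding times to reach a prescribed distribution, an idea used by Noble [5] for martingale random walks.

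Gotovos et al. [6] showed that additional independent mutations can act as a clock and reduce the ambiguity of cross-sectional data. Our datasets also carry their own clock, but it comes from the first level of the chain. Longitudinal tumor samples are used in CALDER [7], and their effect on uniqueness is studied in [8]. Both works make the infinite sites assumption, which excludes convergences.

Estimating a Markov chain from aggregate data is a classical problem [9]. Mascherpa et al. [10] recently characterized uniqueness for an estimator based on pairs of distributions one step apart. For strictly positive solutions, their condition needs at least as many pairs as states. Identifiability of linear systems from an entire trajectory is studied in [11], and the linear criterion in our Theorem 4 is of that standard kind.

Sontag [12] proved that $2q+1$ generic experiments extract all the available information about an analytic system with $q$ parameters. In our setting $q$ would be the number of edges. Theorem 4 applies his dimension-counting idea to one genotype at a time. Our main result, Theorem 2, needs a different argument, because its times are not generic and a genotype may contribute as many unknowns as equations. The argument uses a diagonal rescaling, familiar as Doob's transform and from compartment models [13].

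## Results and Discussion

Throughout, datasets are exact and contain all the genotypes. The *height* of a chain is the length of its longest path without self-loops. Any chain with a convergence has height at least two.

We first determine what one dataset can say. The jump chains that explain it, at some time no smaller than the height, correspond bijectively to the positive flows in an explicit polytope (Theorem 1). This polytope is a point exactly when there are no convergences. The hypothesis of [1] is therefore necessary, and convergences call for more data.

Our main result is Theorem 2: **a generic CPMC of height at least two, with at most $d$ predecessors per genotype, is determined by any $d+1$ datasets at distinct unknown times.** The self-loops and the times are recovered as well. Uniqueness is global, and holds against all competing CPMCs, generic or not. Given an upper bound on the times, it yields estimates with error of order $n^{-1/2}$ from $n$ cells per dataset (Corollary 2).

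Theorem 3 shows that $d+1$ cannot be replaced by $d$, for any $d\ge2$ and any choice of times. This remains true if the times are known and only the jump chain is wanted. The obstruction is not a shortage of equations, since the competing chains we construct are isolated solutions.

Theorem 4 removes genericity, at the price of one more dataset and a negligible set of excluded schedules. For each chain of height at least two, it describes exactly which other chains reproduce the data.

These results are about identifiability, and we do not claim an efficient algorithm. The recovery of the times relies on the discrete clock and on the absence of transitive edges. The bound $d+1$ is sharp over topologies, and particular topologies may need fewer datasets. We do not know whether $d+1$ datasets suffice in Theorem 4.

## Methods

### Setting the Context

A *genotype* is a subset of a finite set of mutations, and $\emptyset$ is the normal genotype. We keep the **Model's Hypotheses** of [1]:

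- ($\emptyset$) every history begins at $\emptyset$;
- ($\cup$) mutations are not lost;
- (MC) genotypes evolve as a time-homogeneous Markov chain;
- ($\bigtriangledown$) a transition never skips an intermediate genotype.

Our **Data Hypotheses** are:

- (POP) each dataset is the exact genotype distribution of the population;
- (SEQ) the datasets come from the same chain at distinct unknown times.

The first is taken from [1]. The second replaces its assumption of a single snapshot.

Let $\mathcal S$ be a set of $m\ge2$ genotypes containing $\emptyset$. A pair $(S,T)$ is an *edge* if $S\subsetneq T$ and no member of $\mathcal S$ lies strictly between them. We write $E$ for the set of edges, $Adj^-[S]$ for the successors of $S$, and $Pred^-[T]$ for the predecessors of $T$. Distinct successors of a genotype are incomparable under inclusion, and so are distinct predecessors.

A *leaf* is a genotype without successors. We write $dist(T)$ for the length of a shortest path from $\emptyset$ to $T$, and $height(\mathcal S)$ for the length of a longest path. Finally,

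$$d=\max_{T\in\mathcal S}|Pred^-[T]|.$$

### Cancer Progression Markov Chains and Datasets

**Definition 1** (CPMC, after [1, Definition 4]). *A CPMC is a pair $C=(\mathcal S,p)$, where $p$ is a stochastic matrix on $\mathcal S$ with $p(S,T)>0$ exactly when $S=T$ or $(S,T)\in E$. Its dataset at time $k$ is the row vector $D_k=p^k(\emptyset,\cdot)$.*

Read literally, the definition in [1] makes all self-loops positive, and we keep this convention. Put $\lambda_S=p(S,S)$. Then $\lambda_S=1$ at leaves and $0<\lambda_S<1$ elsewhere. The jump chain $J(C)$ gives the edge $(S,T)$ probability $jp(S,T)=p(S,T)/(1-\lambda_S)$. Note that $D_k(T)>0$ if and only if $k\ge dist(T)$.

**Definition 2** (Schedule). *A schedule is a sequence of positive integers $k_1<\dots<k_r$. It is full if every genotype appears in every $D_{k_i}$, that is, if $k_1\ge\max_T dist(T)$. The datasets $D_{k_1},\dots,D_{k_r}$ determine $C$ if the following holds: whenever a CPMC $\tilde C$, over any set of genotypes, satisfies $\tilde D_{\tilde k_i}=D_{k_i}$ for some times $\tilde k_1,\dots,\tilde k_r$, we have $\tilde C=C$ and $\tilde k_i=k_i$ for all $i$.*

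**Definition 3** (Generic chain). *A CPMC is generic if the numbers $p(S,T)$, for $(S,T)\in E$, are algebraically independent over $\mathbb Q$.*

The edge probabilities identify the CPMCs over $\mathcal S$ with an open subset of $\mathbb R^E$. The chains that are not generic form a set of Lebesgue measure zero.

### Properties of Cancer Progression Markov Chains

Decomposing according to the last change of genotype gives, for $T\ne\emptyset$,

$$D_k(T)=\sum_{S\in Pred^-[T]}p(S,T)\,y_{S,k}(\lambda_T),\qquad y_{S,k}(x)=\sum_{j=0}^{k-1}D_j(S)\,x^{k-1-j}.\tag{1}$$

Also $D_k(\emptyset)=\lambda_\emptyset^k$. These identities hold for the powers of any matrix that vanishes outside the edges and the diagonal, stochastic or not. They show that $D_k(T)$ depends only on the columns indexed by subsets of $T$.

**Lemma 1.** *Let $C$ be a CPMC.*

1. *If $k>dist(T)$ and all other entries of $p$ are held fixed, then $p^k(\emptyset,T)$ is strictly increasing in $\lambda_T\in[0,1]$.*
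2. *If $k>\max_T dist(T)$, no other CPMC over $\mathcal S$ has both the same jump chain and the same dataset at time $k$.*

*Proof.* By (1), $p^k(\emptyset,T)$ is a polynomial in $\lambda_T$ with nonnegative coefficients and degree $k-dist(T)$. This gives the first claim.

For the second, use induction along inclusion. If the self-loops agree at all proper subsets of $T$, then the formula $p(S,U)=(1-\lambda_S)jp(S,U)$ shows that all edges into subsets of $T$ agree. The first claim then fixes $\lambda_T$. □

The next lemma shows that two datasets reveal their own times. It needs no genericity.

**Lemma 2.** *Let $C$ have height at least two, and let $k_1<\dots<k_r$ be a full schedule with $r\ge2$. Suppose that a CPMC $\tilde C$ satisfies $\tilde D_{\tilde k_i}=D_{k_i}$ for all $i$. Then $\tilde C$ has genotype set $\mathcal S$, and $\tilde k_i=k_i$ for all $i$. Moreover $p$ and $\tilde p$ agree on the row of $\emptyset$ and on the self-loops of its successors.*

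*Proof.* Write $\lambda=\lambda_\emptyset$. Since $\tilde\lambda_\emptyset^{\tilde k_i}=\lambda^{k_i}\in(0,1)$, there is $\theta>0$ with

$$\tilde\lambda_\emptyset=\lambda^\theta,\qquad \tilde k_i=k_i/\theta\quad\text{for all }i.$$

The datasets of $\tilde C$ have the same support $\mathcal S$ at times $\tilde k_1<\tilde k_2$. Hence $\tilde C$ has no genotype at distance $\tilde k_1+1$, and so none farther away. Its genotype set is therefore $\mathcal S$.

For $t>0$ and $x\in[0,1]$, define the positive number

$$s_t(x)=\frac{x^t-\lambda^t}{x-\lambda},\qquad s_t(\lambda)=t\lambda^{t-1}.$$

Let $A\in Adj^-[\emptyset]$. Its only predecessor is $\emptyset$. Writing $\tilde\lambda_A=\nu^\theta$ with $\nu\in[0,1]$, Equation (1) gives

$$p(\emptyset,A)\,s_{k_i}(\lambda_A)=\tilde p(\emptyset,A)\,\frac{s_{k_i}(\nu)}{s_\theta(\nu)},\qquad i=1,2.$$

The ratio $s_{k_2}(x)/s_{k_1}(x)$ is the slope of the chord of the strictly convex function $u\mapsto u^{k_2/k_1}$ between $\lambda^{k_1}$ and $x^{k_1}$. It is thus strictly increasing in $x$. Dividing the two equations yields $\nu=\lambda_A$, and then

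$$\tilde p(\emptyset,A)=p(\emptyset,A)\,s_\theta(\lambda_A).$$

The row of $\emptyset$ sums to one in both chains, so

$$\sum_A p(\emptyset,A)\,s_\theta(\lambda_A)=1-\lambda^\theta=(1-\lambda)s_\theta(1)=\sum_A p(\emptyset,A)\,s_\theta(1).\tag{2}$$

If $\theta\ne1$, then $x^\theta$ is strictly convex or strictly concave, and $s_\theta$ is strictly monotone. All the $\lambda_A$ are at most one. At least one is smaller, because the height is at least two. This contradicts (2). Hence $\theta=1$, and the remaining claims follow. □

We next examine the equations contributed by a single genotype, ignoring the row sums.

**Lemma 3.** *Let $M$ be the matrix with independent indeterminates at the edges and at the self-loops of non-leaves, ones at the self-loops of leaves, and zeros elsewhere. Let $k_1<\dots<k_{d+1}$ be a full schedule. For every $T$, the Jacobian of*

$$\big(M^{k_i}(\emptyset,T)\big)_{i=1}^{d+1}$$

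*with respect to the indeterminates in column $T$ has full column rank over the field of rational functions.*

*Proof.* The case $T=\emptyset$ is immediate. Otherwise, use the notation of (1) for $M$. List the predecessors of $T$ as $S_1,\dots,S_e$, with $dist(S_1)=dist(T)-1$. The Jacobian has the columns

$$v_j=\big(y_{S_j,k_i}(\lambda_T)\big)_i,\qquad j=1,\dots,e.$$

If $T$ is not a leaf, it has the further column $\sum_j M(S_j,T)\,\partial v_j/\partial\lambda_T$.

The $i$-th entry of $v_j$ is zero if $k_i\le dist(S_j)$. Otherwise it has degree $k_i-1-dist(S_j)$ in $\lambda_{S_j}$, and the same degree in $\lambda_T$ when $T$ is not a leaf. Since the schedule is full, the entry is nonzero whenever $i\ge2$ or $j=1$.

We build a nonzero maximal minor. If $T$ is a leaf, start from the first entry of $v_1$.

If $T$ is not a leaf, set $M(S_1,T)=1$ and $M(S_j,T)=0$ for $j\ge2$. This cannot increase the rank and does not affect the $v_j$. The further column becomes $\partial v_1/\partial\lambda_T$. The first two entries of $v_1$ have different degrees in $\lambda_T$, so their ratio is not constant in $\lambda_T$. Thus $v_1$ and $\partial v_1/\partial\lambda_T$ have a nonzero minor on the first two rows, and we start from this minor.

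Now add $v_2,\dots,v_e$ one at a time, each with the next unused row. Because the predecessors are incomparable, $\lambda_{S_j}$ does not occur in the columns chosen before $v_j$. Among the chosen entries of $v_j$, the one in the new row has strictly the largest degree in $\lambda_{S_j}$. The leading coefficient of the new minor in $\lambda_{S_j}$ is therefore a nonzero multiple of the previous minor. At most $e+1\le d+1$ rows are used. □

### The Inference Problem

#### One Dataset

Let $D$ be a probability distribution with support $\mathcal S$. Let $\mathcal F(D)$ be the set of functions $f:E\to(0,\infty)$ such that

$$\sum_{S\in Pred^-[T]}f(S,T)-\sum_{U\in Adj^-[T]}f(T,U)=D(T)\qquad\text{for all }T\ne\emptyset.\tag{3}$$

**Theorem 1.** *The set $\mathcal F(D)$ is nonempty and convex, of dimension $\sum_{T\ne\emptyset}(|Pred^-[T]|-1)$. The normalization*

$$jp(S,T)=\frac{f(S,T)}{\sum_{U\in Adj^-[S]}f(S,U)}\tag{4}$$

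*maps it bijectively onto the jump chains of the CPMCs over $\mathcal S$ that generate $D$ at some time $k\ge height(\mathcal S)$. Each of these jump chains is realized at every such time satisfying*

$$k>\frac{\ln(1/D(\emptyset))}{\min_T D(T)}.\tag{5}$$

*In particular, the jump chain is unique if and only if there are no convergences.*

*Proof.* Split each mass $D(T)$ equally among the paths from $\emptyset$ to $T$, and add up the resulting flows. This gives a positive solution of (3). The $m-1$ equations are independent, as one sees by restricting to a spanning tree. The dimension is therefore $|E|-m+1$, which is the stated sum.

Let $in(T)$ and $out(T)$ be the two sums in (3), and set $in(\emptyset)=1$. Summing (3) shows that $out(T)=in(T)-D(T)$ also holds at $\emptyset$. Together with $f(S,T)=out(S)jp(S,T)$, this recovers $f$ from $jp$ and $D$ by induction along inclusion. Hence (4) is injective.

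Suppose that $C$ generates $D$ at a time $k\ge height(\mathcal S)$. As in [1, Lemma 2], the probability of crossing $(S,T)$ by time $k$ is

$$f(S,T)=p(S,T)\sum_{j<k}D_j(S).$$

It is positive because $dist(S)<k$. It satisfies (3) by conservation of probability, and (4) returns $J(C)$.

Conversely, take $f\in\mathcal F(D)$ and $k\ge height(\mathcal S)$ satisfying (5). Put $\lambda_\emptyset=D(\emptyset)^{1/k}$. We choose the other self-loops along inclusion, always setting $p(S,T)=(1-\lambda_S)jp(S,T)$. We maintain two properties: $T$ is visited by time $k$ with probability $in(T)$, and $D_k(T)=D(T)$. Both hold at $\emptyset$.

If they hold at the predecessors of $T$, each predecessor $S$ has been left by time $k$ with probability $out(S)$. So $T$ is visited by time $k$ with probability $\sum_S out(S)jp(S,T)=in(T)$. If $T$ is a leaf, take $\lambda_T=1$, and both properties follow.

If $T$ is not a leaf, $D_k(T)$ is continuous in $\lambda_T$. At $\lambda_T=1$ it equals $in(T)>D(T)$. At $\lambda_T=0$ it is the probability of entering $T$ exactly at time $k$. The entry time is the geometric time of departure from $\emptyset$ plus an independent, possibly infinite, variable. This probability is therefore at most

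$$1-\lambda_\emptyset\le\frac{\ln(1/D(\emptyset))}{k}<D(T).$$

Hence some $\lambda_T\in(0,1)$ gives $D_k(T)=D(T)$. □

**Example 1.** *Let $D$ be uniform on $\{\emptyset,\{A\},\{B\},\{A,B\}\}$. The flow from $\{A\}$ to $\{A,B\}$ can be any number in $(0,1/4)$. Thus $jp(\emptyset,\{A\})$ can be any number in $(1/3,2/3)$. On the other hand, by Lemma 2 and the row sums, the two datasets of any full schedule of length two determine every chain on this topology.*

#### No Convergences

**Corollary 1.** *Every CPMC of height at least two without convergences is determined by the datasets of any full schedule of length two.*

*Proof.* Lemma 2 fixes the genotypes and the times. On a tree, fullness means $k_1\ge height(\mathcal S)$, so Theorem 1 fixes the jump chain. Lemma 1 at time $k_2$ fixes the self-loops. □

#### Convergences

At a non-leaf with $d$ predecessors, $d+1$ datasets give $d+1$ nonlinear equations in $d+1$ unknowns. These equations need not have a unique solution. We show that a wrong solution cannot be reconciled with the row sums.

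**Theorem 2.** *Let $C$ be a generic CPMC of height at least two in which every genotype has at most $d$ predecessors. For every full schedule $k_1<\dots<k_{d+1}$, the datasets $D_{k_1},\dots,D_{k_{d+1}}$ determine $C$ and the times.*

*Proof.* Let $\tilde C$ generate the same datasets. By Lemma 2, it has the same genotypes, the same times and the same self-loop at $\emptyset$.

*Step 1: independent coordinates.* Choose real numbers $g_S$, for $S\in\mathcal S$, that are algebraically independent over $\mathbb Q(p)$. Put

$$M(S,T)=\frac{g_S\,p(S,T)}{g_T},\qquad \tilde M(S,T)=\frac{g_S\,\tilde p(S,T)}{g_T}.$$

Then

$$Mg=\tilde Mg=g,\qquad M^{k_i}(\emptyset,T)=\tilde M^{k_i}(\emptyset,T)\quad\text{for all }i,T.\tag{6}$$

Call the entries at edges and at self-loops of non-leaves *free*. Let $\Xi$ be the list of the free entries of $M$, together with the numbers $g_L$ for the leaves $L$. It has $|E|+m$ members. At a non-leaf $S$,

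$$g_S=\frac{1}{1-M(S,S)}\sum_{U\in Adj^-[S]}M(S,U)\,g_U.\tag{7}$$

Thus every $g_S$, and then every entry of $p$, lies in $\mathbb Q(\Xi)$. Since $C$ is generic, $\mathbb Q(p,g)$ has transcendence degree $|E|+m$. It follows that $\Xi$ is algebraically independent. In particular, the nonzero minors of Lemma 3 remain nonzero when evaluated at $M$.

*Step 2: dependence on the ancestors only.* For $U\in\mathcal S$, let $\Xi_U$ and $\tilde\Xi_U$ list the free entries of $M$ and $\tilde M$ in the columns indexed by subsets of $U$. Let $q$ be their common length. We claim that

$$\text{every member of }\tilde\Xi_U\text{ is algebraic over }\mathbb Q(\Xi_U).\tag{8}$$

The numbers $M^{k_i}(\emptyset,T)$, for $T\subseteq U$, are given by integer polynomials in $\Xi_U$. Their Jacobian is block triangular, and its diagonal blocks have full column rank by Lemma 3. Its rank is therefore $q$.

In characteristic zero, a family of polynomials with Jacobian of rank $q$ contains $q$ algebraically independent members. Since $\Xi_U$ is algebraically independent, the field $K$ generated by these numbers has transcendence degree $q$.

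By (6), $K$ is contained in $\mathbb Q(\tilde\Xi_U)$. This field has only $q$ generators, so it is algebraic over $K$. As $K\subseteq\mathbb Q(\Xi_U)$, claim (8) follows.

*Step 3: there is no first discrepancy.* Suppose that $\Delta=\tilde M-M$ is nonzero. Choose $T$ minimal under inclusion such that column $T$ of $\Delta$ is nonzero. Then $T\ne\emptyset$. For the predecessors $S$ of $T$, the polynomials $y_{S,k}$ are the same for $M$ and $\tilde M$.

If $T$ is a leaf, both its self-loops equal one. Equations (1) and (6) give

$$\sum_{S\in Pred^-[T]}\Delta(S,T)\,y_{S,k_i}(1)=0\qquad\text{for all }i.$$

By Lemma 3 the column is zero, a contradiction.

So $T$ has a successor $V$. Let $\xi=M(T,V)$, and let $\mathbb F$ be the field of real numbers algebraic over $\mathbb Q(\Xi\setminus\{\xi\})$. By Step 1, $\xi\notin\mathbb F$.

Fix $S\in Pred^-[T]$. Minimality gives $\Delta(S,S)=0$, so row $S$ of $\Delta g=0$ reads

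$$\Delta(S,T)\,g_T=-\sum_{U\in Adj^-[S]\setminus\{T\}}\Delta(S,U)\,g_U.\tag{9}$$

We locate each term with respect to $\mathbb F$.

- No $U\in Adj^-[S]$ contains $V$, since otherwise $S\subsetneq T\subsetneq U$. Hence $\xi$ is not in $\Xi_U$. By (8), $\Delta(S,U)\in\mathbb F$, including for $U=T$.
- By repeated use of (7), $g_U$ is a rational function of the leaf values of $g$ and of the rows of $M$ indexed by supersets of $U$. Thus $g_U\in\mathbb F$ whenever $U\not\subseteq T$. This covers the other successors of $S$ and all the successors of $T$.
- Equation (7) at $T$ now gives $g_T=a\xi+b$, with $a,b\in\mathbb F$ and $a=g_V/(1-M(T,T))\ne0$. Hence $g_T\notin\mathbb F$.

The right side of (9) and $\Delta(S,T)$ both lie in $\mathbb F$, while $g_T$ does not. Therefore $\Delta(S,T)=0$.

This holds for every predecessor $S$. So, on the columns indexed by subsets of $T$, the matrices $p$ and $\tilde p$ can differ only at $(T,T)$. Since $k_2>dist(T)$, Lemma 1 shows that they agree there too. This contradicts the choice of $T$. □

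The conclusion is stable under sampling. Call a matrix *admissible* if it is stochastic on $\mathcal S$ and vanishes outside the edges and the diagonal.

**Corollary 2.** *Under the hypotheses of Theorem 2, suppose that $\mathcal S$ and a bound $N\ge k_{d+1}$ are known. Sample $n$ independent cells from each dataset. Choose an admissible matrix $\hat p$ and a schedule in $\{1,\dots,N\}$ whose datasets minimize the Euclidean distance to the empirical frequencies. As $n\to\infty$, the chosen schedule is correct with probability tending to one, and $\|\hat p-p\|=O_P(n^{-1/2})$.*

*Proof.* Write $\Phi(\tilde p,\tilde k)$ for the concatenated datasets. The proofs of Lemma 2 and Theorem 2 use the strict positivity of $\tilde p$ only to identify its genotype set. They therefore apply to every admissible $\tilde p$.

The block triangular Jacobian of Step 2, taken over all genotypes, has full column rank at $M$. With $g$ fixed, passing from $p$ to $M$ only rescales inputs and outputs. So the differential of $\Phi(\cdot,k)$ is injective at $p$.

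The admissible matrices form a compact set, and there are finitely many schedules. Hence there is $c>0$ such that, for all admissible $\tilde p$,

$$\|\Phi(\tilde p,\tilde k)-\Phi(p,k)\|\ge\begin{cases}c\,\|\tilde p-p\|&\text{if }\tilde k=k,\\ c&\text{otherwise.}\end{cases}$$

At the minimizer, the left side is at most twice the sampling error, which is $O_P(n^{-1/2})$. □

#### Optimality

For $d\ge2$, let $\mathcal S_d$ consist of $\emptyset$ and the genotypes

$$S_i=\{a_i\},\qquad T_j=\{a_1,\dots,a_d,b_j\},\qquad W=\{a_1,\dots,a_d,b_1,\dots,b_d\},$$

for $1\le i,j\le d$. The edges are $\emptyset\to S_i\to T_j\to W$, so every genotype has at most $d$ predecessors. A schedule is full when $k_1\ge3$.

**Example 2.** *On $\mathcal S_2$, take the self-loops $\lambda_\emptyset=\lambda_{T_2}=1/2$, $\lambda_{S_1}=\lambda_{T_1}=1/4$ and $\lambda_{S_2}=3/4$. Take*

$$p(\emptyset,S_1)=\frac{9}{101},\qquad p(\emptyset,S_2)=\frac{83}{202},\qquad \big(p(S_i,T_j)\big)_{i,j}=\begin{pmatrix}23/144&85/144\\115/664&51/664\end{pmatrix}.$$

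*Then $D_k(T_j)=391/3232$ for $k=3,4$ and $j=1,2$. Exchanging the parameters of $T_1$ and $T_2$ preserves $D_3$ and $D_4$, but changes the jump chain.*

Such an exchange is possible for every $d$ and every full schedule, and it can be made to survive perturbations.

**Theorem 3.** *Let $d\ge2$, and let $k_1<\dots<k_d$ be any full schedule for $\mathcal S_d$. There is a nonempty open set of CPMCs over $\mathcal S_d$, each of which shares its datasets at these times with a CPMC having a different jump chain.*

*Proof.* Let $h_n$ denote the sum of all monomials of degree $n$ in its arguments. Take $\lambda_\emptyset=1/2$, and write

$$\pi_i=p(\emptyset,S_i),\quad \mu_i=\lambda_{S_i},\quad x_j=\lambda_{T_j},\quad \alpha_j=\big(\pi_i\,p(S_i,T_j)\big)_{i=1}^d.$$

By (1),

$$\big(D_{k_l}(T_j)\big)_{l=1}^d=Y(x_j)\,\alpha_j,\qquad Y(x)_{li}=h_{k_l-2}(1/2,\mu_i,x).$$

Primes will denote derivatives in $x$.

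*Step 1: choice of $\mu$.* We choose $\mu\in(0,1)^d$ so that:

- (a) neither $\det Y$ nor $\det Y'$ is the zero polynomial in $x$;
- (b) the entries of $Y$ span a space of polynomials of dimension at least $d+1$.

Entry $(l,i)$ is monic in $\mu_i$, of degree $k_l-2$ for $Y$ and $k_l-3$ for $Y'$. Hence $\prod_i\mu_i^{k_i-2}$ has coefficient one in $\det Y$, and $\prod_i\mu_i^{k_i-3}$ has coefficient one in $\det Y'$. So (a) can be satisfied.

For (b), put $n=k_d-2\ge d$. As $u$ ranges over $(0,1)$, the polynomials

$$h_n(1/2,u,x)=\sum_{s=0}^n u^s\,h_{n-s}(1/2,x)$$

span all polynomials in $x$ of degree at most $n$. The entries $Y_{11}$ and $Y_{d1}$ are independent, having different degrees. We can therefore choose $\mu_2,\dots,\mu_d$ successively so that $Y_{11},Y_{d1},\dots,Y_{dd}$ are independent.

Each of (a) and (b) fails only on a proper algebraic set of values of $\mu$, so both can be met.

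*Step 2: two parameter choices with the same frequencies.* Take an open interval $I\subset(0,1)$ on which $Y$ and $Y'$ are invertible. Put $Z=Y^{-1}$, so that $Z'=-ZY'Z$ is also invertible. We claim that there are $x_1,x_2\in I$ and $v\in\mathbb R^d$ such that:

- $Z(x_1)v$ and $Z(x_2)v$ have positive entries;
- $Z'(x_1)v$ and $Z'(x_2)v$ are linearly independent.

The first condition defines an open set of triples. It is nonempty, since we may take $x_1=x_2$ and $v=Y(x_1)(1,\dots,1)^{\mathsf T}$. Suppose that the second condition fails throughout this set. The relevant minors are rational functions, so it then fails on all of $I\times I\times\mathbb R^d$.

Fix $x_2$ and put $R=Z'(x_2)$. Every nonzero vector is an eigenvector of $R^{-1}Z'(x)$, so this matrix is scalar. Integrating gives

$$Z(x)=R\,\big(A+\varphi(x)\,\mathrm{Id}\big)$$

for a constant matrix $A$ and a scalar function $\varphi$. By the Cayley–Hamilton theorem, $Y(x)R=(A+\varphi(x)\mathrm{Id})^{-1}$ lies in the span of $\mathrm{Id},A,\dots,A^{d-1}$. The entries of $Y$ then span at most $d$ dimensions, contrary to (b). This proves the claim, and independence forces $x_1\ne x_2$.

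*Step 3: two chains.* Set $\alpha_j=Z(x_j)v$ for $j=1,2$, and let $B=ZY'$. The vectors $B(x_j)\alpha_j=-Z'(x_j)v$, for $j=1,2$, are independent. For $j\ge3$, choose any $x_j\in I$. Since $B(x_j)$ is invertible, we can successively choose positive vectors $\alpha_j$ so that

$$B(x_1)\alpha_1,\dots,B(x_d)\alpha_d\quad\text{are linearly independent.}\tag{10}$$

Multiply all the $\alpha_j$ by a common positive factor so that the numbers

$$\pi_i=\frac{\sum_j\alpha_j(i)}{1-\mu_i}$$

sum to $1/2$. With $p(S_i,T_j)=\alpha_j(i)/\pi_i$ and $p(T_j,W)=1-x_j$, we obtain a CPMC $C_1$. Let $C_2$ result from exchanging $(\alpha_1,x_1)$ and $(\alpha_2,x_2)$.

Since $Y(x_1)\alpha_1=Y(x_2)\alpha_2$, the two chains have the same datasets on the schedule. The entries of $Y$ increase strictly with $x$, so $\alpha_1\ne\alpha_2$. Thus $J(C_1)\ne J(C_2)$.

*Step 4: perturbations.* On all CPMCs over $\mathcal S_d$, now with arbitrary $\lambda_\emptyset$, consider

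$$\Theta(C)=\Big(\pi,\ \mu,\ \big(D_{k_l}(T_j)\big)_{l,j}\Big).$$

Its domain and codomain both have dimension $d^2+2d$. Its value determines the $d$ datasets, and $\Theta(C_1)=\Theta(C_2)$.

A tangent vector in the kernel of its differential at $C_1$ satisfies

$$\dot\pi=\dot\mu=0,\qquad \dot\alpha_j=-\dot x_j\,B(x_j)\alpha_j,\qquad \sum_j\dot\alpha_j=0,$$

where the last equation comes from the row sums at the $S_i$. By (10), the vector is zero. The same holds at $C_2$.

By the inverse function theorem, every chain sufficiently close to $C_1$ has a partner close to $C_2$ with the same value of $\Theta$. Their jump chains differ by continuity. □

Every nonempty open set contains generic chains, so Theorem 3 matches Theorem 2.

#### Chains That Are Not Generic

Genericity cannot simply be deleted from Theorem 2. For a CPMC $C$, let $\mathcal N(C)$ be the linear space of matrices $\Delta$ that vanish outside the edges and the diagonal, have zero row sums, and satisfy

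$$D_j\Delta=0\qquad\text{for }0\le j<m.$$

By the Cayley–Hamilton theorem, these equations then hold for all $j$. By induction on $j$, a CPMC $(\mathcal S,\tilde p)$ has the same datasets as $C$ at all times if and only if $\tilde p-p\in\mathcal N(C)$.

**Example 3.** *On $\mathcal S_2$, suppose that $\lambda_{S_1}=\lambda_{S_2}$. Then $\mathcal N(C)$ contains the matrix whose only nonzero entries are $\Delta(S_i,T_j)=(-1)^{i+j}/p(\emptyset,S_i)$. This is the mechanism of [1, Example 7].*

With $d+2$ datasets, this linear space accounts for all the ambiguity on almost every schedule.

**Theorem 4.** *Let $C$ be any CPMC of height at least two in which every genotype has at most $d$ predecessors. Among the $\binom{N}{d+2}$ schedules of length $d+2$ in $\{1,\dots,N\}$, all but $O_C(N^{d+1})$ have the following property. The CPMCs generating their datasets at some times are exactly the CPMCs $(\mathcal S,\tilde p)$ with $\tilde p-p\in\mathcal N(C)$, and those times are necessarily the true ones.*

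*Consequently, these datasets determine $C$ if $\mathcal N(C)=\{0\}$. Otherwise, no collection of datasets determines even $J(C)$.*

We use Wilkie's theorem that the ordered real field with exponentiation is o-minimal [14]. We also use three facts about sets definable in an o-minimal structure [15, Chapters 3 and 4]:

- projection does not increase dimension;
- a set that projects to $\mathbb R^q$ with finite fibers has dimension at most $q$;
- a set of dimension at most $q$ is a finite union of cells, each of which projects injectively to at most $q$ of the coordinates.

*Proof.* Fix $T\ne\emptyset$ and $S\in Pred^-[T]$. Expanding (1) over the paths $\gamma=(U_0,\dots,U_\ell)$ from $\emptyset$ to $S$ gives

$$y_{S,k}(x)=\sum_\gamma p(\gamma)\,h_{k-\ell-1}(\lambda_{U_0},\dots,\lambda_{U_\ell},x).$$

Here $p(\gamma)$ is the product of the edge probabilities, and $h_n=0$ for $n<0$. The last factor is the divided difference of $z\mapsto z^k$ at the displayed arguments, with derivatives used at repeated arguments.

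Replacing $k$ by a real number $t$ in this divided difference defines $y_{S,t}(x)$ for $x>0$. This function of $(t,x)$ is definable, as one sees by treating separately the finitely many cases where $x$ equals a self-loop of $C$. For fixed $x$, it is a finite sum of polynomials in $t$ times real exponentials in $t$. By repeated use of Rolle's theorem, any such sum is identically zero or has finitely many real zeros.

For $a\in\mathbb R^{Pred^-[T]}$ and $x>0$, put

$$e_{a,x}(t)=\sum_S a_S\,y_{S,t}(x)-\sum_S p(S,T)\,y_{S,t}(\lambda_T).$$

Consider the tuples $(a,x,t_1,\dots,t_{d+2})$ for which $e_{a,x}$ vanishes at every $t_i$ but is not identically zero. They form a definable set with finite fibers over $(a,x)$. Its dimension is at most $d+1$, and so is that of its projection $\mathcal B_T$ to the time coordinates. By the third fact above, $\mathcal B_T$ contains $O_C(N^{d+1})$ points of $\{1,\dots,N\}^{d+2}$.

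Discard the schedules that lie in some $\mathcal B_T$, and the $O_C(N^{d+1})$ schedules that are not full. Let $\tilde C$ generate the datasets of a remaining schedule. By Lemma 2, it has the same genotypes and times, and $\tilde D_k(\emptyset)=D_k(\emptyset)$ for all $k$.

Suppose that the two chains have the same frequencies at all times at the predecessors of $T$. Take $a_S=\tilde p(S,T)$ and $x=\tilde\lambda_T$. By (1),

$$\tilde D_k(T)-D_k(T)=e_{a,x}(k)\qquad\text{for all }k.$$

This function vanishes on a schedule outside $\mathcal B_T$, so it vanishes identically. By induction the chains have the same datasets at all times, and hence $\tilde p-p\in\mathcal N(C)$. The converse was noted before Example 3.

Finally, let $0\ne\Delta\in\mathcal N(C)$. For small $\varepsilon\ne0$, the matrix $p+\varepsilon\Delta$ defines a CPMC with the same datasets at all times. By Lemma 1, its jump chain differs from $J(C)$. □

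#### All Together

For chains of height at least two with at most $d$ predecessors per genotype, and exact datasets containing all the genotypes, we have established the following.

1. One dataset, at an unknown time no smaller than the height, determines the jump chain exactly when there are no convergences.
2. Any two datasets at distinct times determine those times.
3. Any $d+1$ datasets at distinct times determine a generic chain. For each $d\ge2$, there is a topology on which no schedule of length $d$ determines all generic chains.
4. For every chain and almost every schedule, $d+2$ datasets determine everything that the infinite sequence of datasets determines.
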